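# The Optimal Size of Approximately Closed State-Inclusive Koopman Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite dictionary that contains the state of a nonlinear system is rarely closed under the Koopman generator. We ask how large it must be in order to be closed up to a relative error $\epsilon$, uniformly over the state space and over every observable in its span. Under a mild condition on the domain, every continuously differentiable system has such a dictionary for every $\epsilon>0$. For analytic systems with $n$ states, $O(n\epsilon^{-1}\log(1/\epsilon))$ observables suffice, even for multistable or chaotic dynamics. The nonlinear observables can be chosen in the span of conjunctive logistic functions. We prove that this order is optimal among all dictionaries for the Van der Pol oscillator, for the bistable toggle switch, and for uncoupled copies of either. A monostable toggle switch needs only $O(\log^2(1/\epsilon))$ observables.

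## I. Introduction

Koopman methods replace a nonlinear system by a linear equation for a dictionary of observables [3], [4]. The linear model says most about the system when the dictionary contains the state. Such a dictionary can seldom be exactly closed. Under natural hypotheses, exact closure with continuous observables is impossible once the system has several isolated limit sets [5], [6].

Johnson and Yeung [1] therefore proposed *finite approximate closure*. They introduced state-inclusive logistic liftings (SILL) to attain it, and tested them on the Van der Pol oscillator and the toggle switch. The program continues in [2]. Its residual is measured in a fixed basis, where it can be made small by rescaling alone. Convergence theorems for extended dynamic mode decomposition [7] do not settle the question either, since they concern one fixed observable at a time.

A measure that does not depend on the basis is the worst relative error over the span. In Hilbert space this is the idea of the invariance proximity of Haseli and Cortés [8], and of Halmos's quasitriangularity [11]. Recent algorithms compute such errors and reduce them by discarding directions from a dictionary [9], [10]. They do not establish that a small error is compatible with keeping the state, or how many observables that requires.

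We answer both questions for the generator in the uniform norm, which is the setting of [1]. Write $N(\epsilon)$ for the least size of a state-inclusive dictionary with relative closure error $\epsilon$. We prove that $N(\epsilon)=O(n\epsilon^{-1}\log(1/\epsilon))$ for analytic systems, so the state dimension does not enter the exponent. We also prove that $N(\epsilon)\ge c/\epsilon$ on a connected domain whose nonwandering set consists of several hyperbolic equilibria or cycles. For both examples of [1] we obtain the exact order,

$$N(\epsilon)\asymp \frac1\epsilon\log\frac1\epsilon .$$

The construction begins with windowed Fourier coefficients of trajectories. Their residual is small, but not relative to every observable in their span. We repair this by planting additional solutions of the linear model, almost invisible in the state, along thin tubes of the flow. This step is in the spirit of Berg's gradual exchange technique for weighted shifts [12]. The lower bounds combine a trace estimate from the theory of widths [17] with the optimal design argument of Kiefer and Wolfowitz [14].

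Section II formulates the problem, and Section III collects three properties of approximately closed dictionaries. Section IV constructs such dictionaries. Section V bounds their size from below, and Section VI treats the two examples.

## II. The Koopman Closure Problem

Let $M\subset\mathbb R^n$ be a compact set with nonempty interior that is forward invariant for

$$\dot x=f(x), \tag{1}$$

where $f$ is $C^1$ near $M$. We modify $f$ outside a neighborhood of $M$ so that the flow $\Phi_t$ is complete and the trajectories through $M$ are uniformly bounded for $t\in\mathbb R$.

If $f$ is real analytic near $M$, we fix $\tau>0$ such that $t\mapsto\Phi_t x$ and its time derivative extend holomorphically to $|t|<\tau$, with bounds uniform in $x\in M$. The same $\tau$ serves for any number of uncoupled copies of (1).

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the supremum norm on $M$, and $\hat u(\omega)=\int u(t)e^{-i\omega t}dt$. Constants may depend on $f$ and $M$ unless stated otherwise.

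### A. The Koopman Generator

The Koopman semigroup acts on $C(M)$ by $\mathcal K_tg=g\circ\Phi_t$. Its generator sends $g$ to its derivative $\dot g$ along trajectories. The domain $\mathcal D$ consists of the continuous $g$ for which $\dot g$ exists and is continuous.

A *model of size $N$* is a pair $(\psi,K)$ with $\psi\in\mathcal D^N$ and $K\in\mathbb R^{N\times N}$. Its *residual* is $r=\dot\psi-K\psi$. Put $h(x)=(1,x)$. The model is *state inclusive* if $C\psi=h$ for some matrix $C$.

### B. Problem Statement

A small residual has no content until it is normalized.

**Example 1.** Take $\psi=(1,x,\eta f(x))$. The equation $\dot x=\eta^{-1}(\eta f)$ is exact, and with the remaining rows of $K$ equal to zero the residual is $(0,0,\eta\,Df\,f)$. Letting $\eta\to0$, every system has models of size $2n+1$ with arbitrarily small residual.

**Definition 1.** A model is *$\epsilon$-closed* if

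$$\|a^Tr\|\le\epsilon\,\|a^T\psi\|\qquad\text{for all }a\in\mathbb R^N. \tag{2}$$

We denote by $N(\epsilon)$ the least size of an $\epsilon$-closed state-inclusive model.

Let $B_\psi$ be the convex hull of $\psi(M)\cup-\psi(M)$. Its support function is $a\mapsto\|a^T\psi\|$, so (2) is equivalent to

$$r(x)\in\epsilon B_\psi\qquad\text{for all }x\in M. \tag{3}$$

Linearly dependent entries are harmless. If $a^T\psi=0$, then (2) gives $a^TK\psi=0$. Thus $K$ acts on the span of the entries, and we may pass to any basis of that span.

## III. Properties of Approximately Closed Dictionaries

### A. Prediction and Stability

Given a matrix $C$, we call $t\mapsto C\psi(\Phi_tx)$ the *output* from $x$, and $t\mapsto Ce^{tK}\psi(x)$ its *prediction*.

**Lemma 1.** Let $(\psi,K)$ be $\epsilon$-closed and $1\le p\le\infty$. If every output has norm at most $E$ in $L^p[0,T]$, then every output is within $(e^{\epsilon T}-1)E$ of its prediction in that norm.

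*Proof.* The difference between output and prediction is $\int_0^tCe^{(t-s)K}r(\Phi_sx)\,ds$. Let $b(S)$ be the largest $L^p[0,S]$ norm of a prediction. By (3) and Minkowski's inequality, the difference has $L^p[0,S]$ norm at most $\epsilon\int_0^Sb$. Hence $b(S)\le E+\epsilon\int_0^Sb$ for $S\le T$. Gronwall's inequality gives $b(S)\le Ee^{\epsilon S}$, and the claim follows. ∎

In particular, if $C_x\psi=x$, then

$$|\Phi_tx-C_xe^{tK}\psi(x)|\le(e^{\epsilon t}-1)\max_{y\in M}|y|. \tag{4}$$

Closure therefore guarantees prediction over times of order $1/\epsilon$. It does not make stability of $K$ informative. The same proof shows that $e^{tK}$ has norm at most $e^{\epsilon t}$ on the span. So $K-2\epsilon I$ is Hurwitz there and gives a $3\epsilon$-closed model, whatever the dynamics.

### B. Including the State

It is enough to include the state approximately.

**Lemma 2.** There are $A,\eta_0>0$, depending only on $f$ and $M$, with the following property. Let $(\psi,K)$ be $\delta$-closed with $0\le\delta\le1$. Suppose that $\Delta=h-C\psi$ satisfies $\|\Delta\|+\|\dot\Delta\|\le\eta\le\eta_0$. Then there is a state-inclusive $(2\delta+A\eta)$-closed model of the same size.

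*Proof.* Fix affinely independent points $y_0,\dots,y_n\in M$. Fix a smooth probability density $\rho$ on $(0,\infty)$, supported so near $0$ that the vectors $\int\rho(t)h(\Phi_ty_i)dt$ are linearly independent. Put $d_i=\int\rho(t)\psi(\Phi_ty_i)dt$. Then $d_i\in B_\psi$, and integration by parts gives $Kd_i\in(\|\rho'\|_{L^1}+1)B_\psi$.

Let $D_0=[d_0\ \cdots\ d_n]$. The matrix $CD_0$ is within $O(\eta)$ of a fixed invertible matrix. Hence $D=D_0(CD_0)^{-1}$ satisfies $CD=I$, and both $Du$ and $KDu$ lie in $A_1|u|B_\psi$ for a constant $A_1$.

Set $\psi^*=\psi+D\Delta$. Then $C\psi^*=h$, and the new residual $r+D\dot\Delta-KD\Delta$ lies in $(\delta+A_1\eta)B_\psi$. Also $B_\psi\subset B_{\psi^*}+A_1\eta B_\psi$. If $A_1\eta\le1/2$, comparing support functions gives $B_\psi\subset2B_{\psi^*}$. ∎

### C. Logistic Observables

The conjunctive logistic function of [1], with steepness $\alpha>0$ and center $v$, is

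$$\Lambda_v(x)=\prod_{i=1}^n\frac1{1+e^{-\alpha(x_i-v_i)}}.$$

**Lemma 3.** Let $N(\epsilon)<\infty$, $\epsilon'>\epsilon$ and $\alpha>0$. There is an $\epsilon'$-closed model of size $N(\epsilon)$ with dictionary $(1,x,W\Lambda(x))$, where $W$ is a matrix and $\Lambda$ lists the $\Lambda_v$ over a finite, evenly spaced mesh.

*Proof.* Write an optimal model in a basis beginning with $1,x$. Then $\|a^T\psi\|\ge c|a|$ for some $c>0$. So (2) holds with $\epsilon'$ after any perturbation of the other entries that is small enough in the norm $\|g\|+\|\dot g\|$. Restrictions of $C^1$ functions are dense in $\mathcal D$ in this norm, because they are dense in $C(M)$ and invariant under $\mathcal K_t$ [15, Prop. II.1.7].

It remains to show that the $\Lambda_v$, with $v$ in the dyadic meshes of a fixed cube, span a dense subspace of $C^1(\mathbb R^n)$. Let a compactly supported distribution $\mathcal T$ annihilate them. The function $v\mapsto\langle\mathcal T,\Lambda_v\rangle$ is analytic and vanishes on the cube, hence everywhere. Differentiating once in each $v_i$ shows that the convolution of $\mathcal T$ with a positive Schwartz function is zero. The entire function $\hat{\mathcal T}$ then vanishes near $0$, so $\mathcal T=0$. ∎

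Every upper bound below is thus attained by one layer of SILL functions followed by a linear layer.

## IV. Construction of Approximately Closed Dictionaries

The construction needs room for long, disjoint trajectory segments.

**Assumption 1.** One of the following holds.

(a) $\Phi_tM=M$ for all $t$, and $M$ contains a trajectory that is neither constant nor periodic.

(b) $n\ge2$, and near some boundary point $M$ is one side of a $C^1$ hypersurface across which $f$ points strictly inward.

We put $\mathbb I=\mathbb R$ in case (a) and $\mathbb I=[0,\infty)$ in case (b). Each case is inherited by uncoupled copies.

### A. Planting Virtual Trajectories

**Lemma 4.** Suppose Assumption 1 holds. Let $(\phi,K)$ be a model and $\mathcal Z$ a nonempty, uniformly bounded family of $C^1$ curves $\zeta:\mathbb I\to\mathbb R^N$. Let $B$ be the closed symmetric convex hull of $\phi(M)$ and all these curves. Suppose that, for some $0<\delta\le1$ and every $\zeta\in\mathcal Z$,

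$$\dot\phi-K\phi\in\delta B,\qquad \dot\zeta-K\zeta\in\delta B,\qquad |C\zeta|,\,|C\dot\zeta|\le\eta$$

pointwise. Then there is $z\in\mathcal D^N$ such that $\|Cz\|+\|C\dot z\|\le3\eta$ and $(\phi+z,K)$ is $12\delta$-closed.

*Proof.* Give the span of $B$ the norm whose unit ball is $B$. We may assume that $\mathcal Z$ is closed under the shifts $\zeta\mapsto\zeta(s+\cdot)$, $s\in\mathbb I$. Choose $\zeta_1,\dots,\zeta_J\in\mathcal Z$ whose initial points form a $1/8$-net for the set of all values of all curves. Let $S=2/\delta$. Take a $C^1$ function $0\le\vartheta\le1$ supported in $(-S,S)$, with $\vartheta(0)=1$ and $|\vartheta'|\le\delta$.

We choose $y_0,\dots,y_J\in M$ such that $\phi(y_j)-\phi(y_0)\in\frac18B$ and the arcs $\{\Phi_sy_j:s\in\mathbb I,\ |s|\le S\}$ are embedded and disjoint. In case (a), take late terms of a convergent subsequence of $(\Phi_{3Sk}y)_{k\ge0}$, with $y$ on the nonperiodic trajectory. In case (b), take distinct nearby points of the inflow boundary. No trajectory starting in $M$ meets that piece of boundary at a positive time.

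Thicken the arcs to disjoint flow tubes over small transversal discs $\Sigma_j\ni y_j$. In case (b) the discs are pieces of the inflow boundary. Choose continuous, compactly supported $b_j:\Sigma_j\to[0,1]$ with $b_j(y_j)=1$. On the tubes with $j\ge1$ define

$$z(\Phi_s\sigma)=b_j(\sigma)\vartheta(s)\zeta_j(s),\qquad\sigma\in\Sigma_j,$$

and put $z=0$ elsewhere. In case (b) the other side of the face $s=0$ lies outside $M$, so in both cases $z\in\mathcal D^N$. The bound on $Cz$ and $C\dot z$ is immediate, and the residual of $\psi=\phi+z$ lies in $3\delta B$.

Finally,

$$\zeta_j(0)=\psi(y_j)-\psi(y_0)-\big(\phi(y_j)-\phi(y_0)\big).$$

So every value of every curve lies in $2B_\psi+\frac14B$, and so does every value of $z$. Since $\phi=\psi-z$, we obtain $B\subset3B_\psi+\frac14B$. Hence $B\subset4B_\psi$. ∎

### B. A Band-Limited Readout

We recover the state with the kernel

$$\kappa_q(t)=\frac{\sin(8qt/\tau)}{\pi t}\left(\frac{\sin(4t/\tau)}{4t/\tau}\right)^q,\qquad q=2,3,\dots$$

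Its Fourier transform is a standard iterated convolution cutoff [16]. It equals $1$ near $0$ and vanishes for $|\omega|\ge12q/\tau$.

**Lemma 5.** Let $u$ be continuous with $|u|\le L$ on $\mathbb R$. Suppose $|u-v|\le\eta$ on $[-\tau/2,\tau/2]$, where $v$ is holomorphic with $|v|\le L$ on $|t|<\tau$. Then

$$|(\kappa_q*u)(0)-u(0)|=O(L2^{-q}+q\eta),$$

with an absolute constant.

*Proof.* Let $p$ be the Taylor polynomial of $v$ of degree $q-2$. Cauchy's estimates, used separately for $|t|\le\tau/2$ and $|t|\ge\tau/2$, give

$$|u(t)-p(t)|\le3L|2t/\tau|^{q-1}+\eta\qquad(t\in\mathbb R).$$

We have $\|\kappa_q\|_{L^1}=O(q)$. The bound $|\kappa_q(t)|\le|\pi t|^{-1}\min(1,|4t/\tau|^{-q})$ gives $\int|\kappa_q(t)||2t/\tau|^{q-1}dt\le2^{2-q}$. Since $\hat\kappa_q=1$ near $0$, also $(\kappa_q*p)(0)=p(0)=v(0)$. These facts together prove the estimate. ∎

### C. Upper Bounds

**Theorem 6.** Under Assumption 1, $N(\epsilon)<\infty$ for every $\epsilon>0$. If $f$ is also real analytic near $M$, then for all sufficiently small $\epsilon$,

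$$N(\epsilon)\le A_0\,\frac n{\tau\epsilon}\log\frac1\epsilon ,$$

where $A_0$ is an absolute constant.

*Proof.* Let $P$ be large. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/4,1/4]$ and $0$ on $[1/3,\infty)$. In case (a), take $\chi$ even and $\gamma=0$. In case (b), take $\chi=1$ on $(-\infty,0]$ and $\gamma=2P^{-1}\log P$. Let $\kappa$ be a real, even, integrable kernel with $\hat\kappa$ supported in $[-\Omega,\Omega]$, to be chosen in Step 2.

*Step 1: the initial dictionary.* For integers $j$ such that $\omega_j=2\pi j/P$ lies in $[-\Omega,\Omega]$, put $\lambda_j=\gamma+i\omega_j$ and

$$\phi_j(x)=\frac1P\int_{\mathbb R}e^{\lambda_jt}\chi(t/P)\,h(\Phi_tx)\,dt. \tag{5}$$

Define $\tilde\phi_j$ in the same way with $\chi'$ in place of $\chi$. Since $\phi_{-j}$ is the complex conjugate of $\phi_j$, these functions form a real dictionary $\phi$ of size

$$N\le(n+1)(1+\Omega P/\pi). \tag{6}$$

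Let $K$ multiply the $j$th block by $-\lambda_j$, and let $Cv=\sum_j\hat\kappa(\omega_j)v_j$. Shifting the integration variable in (5) and differentiating gives

$$\dot\phi=K\phi-\tilde\phi/P. \tag{7}$$

For $x\in M$, $w\in\{\chi,\chi',\chi''\}$ and $g\in\{h,\dot h\}$, define the $P$-periodic function

$$u_{w,g}(t)=\sum_{k\in\mathbb Z}e^{\gamma(t+kP)}w(t/P+k)\,g(\Phi_{t+kP}x).$$

The $\phi_j(x)$ are the Fourier coefficients of $u_{\chi,h}$, with the index reversed, and similarly for $\dot\phi_j$ and $\tilde\phi_j$. Therefore

$$\begin{aligned}
C\phi(x)&=(\kappa*u_{\chi,h})(0),\qquad C\dot\phi(x)=(\kappa*u_{\chi,\dot h})(0),\\
Ce^{sK}\tilde\phi(x)&=e^{-\gamma s}(\kappa*u_{\chi',h})(s).
\end{aligned} \tag{8}$$

*Step 2: the kernel.* We choose $\kappa$ so that

$$(\kappa*u_{w,g}-u_{w,g})(s)=o(1/P) \tag{9}$$

uniformly in $x$ and $s$ when $w\ne\chi$, and uniformly in $x$ at $s=0$ when $w=\chi$. For each $P$ the functions $u_{w,g}$ form a bounded equicontinuous family. A Fejér kernel with $\Omega$ large enough therefore achieves (9).

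For analytic $f$, take instead $\kappa=\kappa_q$ with $q=\lceil3\log_2P\rceil$ and $\Omega=12q/\tau$. We have $|u_{w,g}|=O(P)$. For the values of $s$ in question and $|t|\le\tau/2$, the function $u_{w,g}(s+t)$ either vanishes or is within $O(P^{-2})$ of a single term

$$e^{\gamma(s_0+t)}\,w\big((s_0+t)/P\big)\,g(\Phi_t\Phi_{s_0}x),\qquad s_0\le P/2.$$

Here $\Phi_{s_0}x\in M$, because $s_0\ge0$ in case (b). Replace $w$ by its quadratic Taylor polynomial at $s_0/P$. This changes the term by $O(P^{-2})$, and makes it holomorphic and $O(P)$ on $|t|<\tau$. Lemma 5 now bounds the left side of (9) by $O(P^{-2}\log P)$.

Since $u_{\chi,g}(0)=g(x)+O(P^{-2})$, equations (8) and (9) show that $\Delta=h-C\phi$ satisfies

$$\|\Delta\|+\|\dot\Delta\|=o(1/P). \tag{10}$$

*Step 3: the virtual trajectories.* For $x\in M$ and $s\in\mathbb I$, set

$$\zeta_x(s)=e^{sK}\tilde\phi(x)-\sum_ke^{\gamma kP}\chi'(s/P+k)\,\phi(\Phi_{s+kP}x).$$

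At most one term of the sum is nonzero. In case (b) that term has $k\le0$ and $s+kP>0$. In both cases, then, $e^{\gamma kP}\le1$ and $\Phi_{s+kP}x\in M$. The curves are uniformly bounded, and $\zeta_x(0)=\tilde\phi(x)$.

Let $B$ be the hull in Lemma 4. It contains both $\phi(M)$ and $\tilde\phi(M)$. By (7),

$$\dot\zeta_x-K\zeta_x=\frac1P\sum_ke^{\gamma kP}\big[\chi'(s/P+k)\tilde\phi-\chi''(s/P+k)\phi\big](\Phi_{s+kP}x).$$

So the residuals of $\phi$ and of every $\zeta_x$ lie in $(c_1/P)B$, where $c_1=1+\sup|\chi'|+\sup|\chi''|$.

With $u=u_{\chi',h}$, equation (8) gives

$$C\zeta_x(s)=e^{-\gamma s}(\kappa*u-u)(s)+\sum_ke^{\gamma kP}\chi'(s/P+k)\,\Delta(\Phi_{s+kP}x).$$

Moreover $u'=\gamma u+P^{-1}u_{\chi'',h}+u_{\chi',\dot h}$. By (9) and (10), both $C\zeta_x$ and $C\dot\zeta_x$ are uniformly $o(1/P)$.

*Step 4: conclusion.* Lemma 4 gives a $12c_1/P$-closed model of size $N$ that reproduces $h$ and $\dot h$ up to $o(1/P)$. For large $P$, Lemma 2 turns it into a state-inclusive $25c_1/P$-closed model. Take $P=25c_1/\epsilon$. In the analytic case $\Omega=12q/\tau$, and (6) gives the stated size. ∎

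A single stable equilibrium is exponentially cheaper. Here we use exact eigenfunctions with freely chosen eigenvalues, an idea exploited by Korda and Mezić [13].

**Theorem 7.** Let $f$ be real analytic near $M$, and let every trajectory in $M$ converge to one hyperbolic sink $x_*$. Then $N(\epsilon)=O(\log^2(1/\epsilon))$.

*Proof.* Fix $\gamma>0$ such that $|\Phi_tx-x_*|=O(e^{-2\gamma t})$ uniformly for $x\in M$ and $t\ge0$. Use (5) with this $\gamma$, with $\chi\equiv1$, and with $x-x_*$ in place of $h$. The integrals converge uniformly and $\dot\phi=K\phi$.

Take $\kappa=\kappa_q$ and $\Omega=12q/\tau$. The periodic sums for $x-x_*$ and for $f$ are $O(1)$. On $|t|\le\tau/2$ they are within $O(e^{-\gamma P})$ of their terms with $k=0$. By Lemma 5, $C\phi$ and $C\dot\phi$ reproduce $x-x_*$ and $f$ up to $O(2^{-q}+qe^{-\gamma P})$.

Adjoin the constant function and apply Lemma 2 with $\delta=0$. Both $q$ and $P$ can be taken of order $\log(1/\epsilon)$, and the size is $O(qP)$. ∎

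## V. Lower Bounds on Dictionary Size

The predictions of a model of size $N$ lie in a space of dimension at most $N$. A transition between two limit sets can occur at any time, and its time translates do not fit near a small space.

**Lemma 8.** Let $H$ be a random element of $L^1\cap L^2(\mathbb R;\mathbb R^n)$ with $\mathbb E|\hat H(\omega)|^2\le\sigma^2$ for all $\omega$. Suppose that

$$E_0^2=\mathbb E\int_{-T}^T(1-|t|/T)|H(t)|^2dt$$

is finite. Let $Y\in L^2([0,T];\mathbb R^{nm})$ consist of $m$ independent copies of $H(\cdot-s)$, where $s$ is uniform on $[0,T]$ and independent of $H$. If $Y$ always lies within $\sqrt m\,E_0/2$ of a fixed subspace of dimension at most $N$, then

$$N+m\ge\tfrac34\,mTE_0^2/\sigma^2 .$$

*Proof.* By Plancherel's theorem, $\mathbb E\langle H(\cdot-s),v\rangle^2\le\sigma^2\|v\|_{L^2}^2/T$ for all $v\in L^2[0,T]$. Hence $\|\mathbb EY\|_{L^2}^2\le m\sigma^2/T$. By independence, the variance of $Y$ in any unit direction is at most $\sigma^2/T$. The orthogonal projection $\Pi$ onto the subspace therefore satisfies

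$$\mathbb E\|\Pi Y\|_{L^2}^2\le(N+m)\sigma^2/T.$$

On the other hand, $\mathbb E\|Y\|_{L^2}^2=mE_0^2$, so $\mathbb E\|\Pi Y\|_{L^2}^2\ge\frac34mE_0^2$. ∎

### A. Systems with Several Limit Sets

**Theorem 9.** Let $M$ be connected. Suppose the nonwandering set in $M$ consists of finitely many hyperbolic equilibria and periodic orbits, at least two in total. Then $N(\epsilon)\ge c/\epsilon$ for some $c>0$ and all small $\epsilon$.

*Proof.* Let $T_0=1$, and let $T_1,\dots,T_k$ be the periods of the periodic orbits. The observable

$$g=\prod_{i=0}^k(\mathcal K_{T_i}-I)\,x$$

is Lipschitz and vanishes on the nonwandering set. We first show that $\int_0^\infty|g(\Phi_tx)|dt$ is bounded on $M$.

Take small disjoint open neighborhoods of the equilibria and periodic orbits. The rest of $M$ is covered by finitely many wandering open sets. So the times a trajectory spends there lie in a bounded number of intervals of bounded length. On each remaining interval $(a,b)$ it stays in one neighborhood. Hyperbolicity bounds its distance from the corresponding orbit by $O(e^{-\beta(t-a)}+e^{-\beta(b-t)})$, for some $\beta>0$. This proves the claim. As $g$ is bounded, $E=\sup_x\|g(\Phi_\cdot x)\|_{L^2[0,\infty)}$ is finite too.

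The set $\bigcap_{t\ge0}\Phi_tM$ is connected and invariant. It therefore contains a complete trajectory $\xi$ outside the nonwandering set. Put $H=g\circ\xi$, which lies in $L^1\cap L^2$ by the preceding bound.

By asymptotic phase [18, Ch. IX], $\xi(t)-\xi_\infty(t)\to0$ as $t\to\infty$ for one of the constant or periodic solutions $\xi_\infty$. The product of difference operators defining $g$ annihilates $\xi_\infty$. Each factor is injective on functions that tend to zero at $+\infty$. Since $\xi\ne\xi_\infty$, it follows that $H\ne0$.

Now take any state-inclusive $\epsilon$-closed model. By (4), $\|C\psi-g\|=O(\epsilon)$ for some matrix $C$. Let $T=c_2/\epsilon$, where $(e^{c_2}-1)(E+1)\le\|H\|_{L^2}/4$. In $L^2[0,T]$, the outputs differ from $g(\Phi_\cdot x)$ by $O(\sqrt\epsilon)$. By Lemma 1, the prediction from $\xi(-s)$ is within $\|H\|_{L^2}/4+o(1)$ of $H(\cdot-s)$. Since $E_0\to\|H\|_{L^2}$, Lemma 8 applies with $m=1$ and $\sigma=\|H\|_{L^1}$. ∎

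### B. The Logarithmic Factor

A model with closure error $\epsilon$ must also reproduce frequencies whose amplitude in a transition is a small power of $\epsilon$. The next assumption says that there are many of them.

**Assumption 2.** There are $T_0,A,\beta>0$ and a compact set $\Theta$ of points whose complete trajectories lie in $M$, such that $g(x)=\Phi_{T_0}x-x$ and $G_\theta(t)=g(\Phi_t\theta)$ have the following properties.

(i) $|G_\theta(t)|\le Ae^{-\beta|t|}$ for all $\theta\in\Theta$ and $t\in\mathbb R$.

(ii) For each $x\in M$ there are $\theta\in\Theta$ and $s\in\mathbb R$ with $|g(\Phi_tx)-G_\theta(t-s)|\le Ae^{-\beta t}$ for all $t\ge0$.

(iii) For some $\theta_0\in\Theta$ and all large $\Omega$, we have $|\hat G_{\theta_0}|\ge e^{-A\Omega}$ on a subset of $[-\Omega,\Omega]$ of measure at least $\Omega/A$.

**Theorem 10.** Under Assumption 2, there are $c,\epsilon_0>0$ such that, for every $m\ge1$, the system of $m$ uncoupled copies of (1) on $M^m$ satisfies

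$$N(\epsilon)\ge c\,\frac m\epsilon\log\frac1\epsilon\qquad(0<\epsilon<\epsilon_0).$$

*Proof.* We design a filter that flattens the spectrum of the transitions, and then apply Lemma 8.

Put $\rho=\epsilon^{1/50}$ and $\Omega=A^{-1}\log(1/\rho)$. Let $0\le\vartheta\le1$ be smooth and even, equal to $1$ on $[-\Omega,\Omega]$ and supported in $[-\Omega-1,\Omega+1]$, with derivatives bounded independently of $\Omega$. For a probability measure $\mu$ on $\Theta$, let $a_\mu=\int|\hat G_\theta|^2d\mu(\theta)$.

By weak compactness, some $\mu$ maximizes $\int\vartheta^2\log(\rho^2+a_\mu)\,d\omega$. Differentiating toward the point mass at any $\theta\in\Theta$ gives

$$\int\frac{\vartheta^2|\hat G_\theta|^2}{\rho^2+a_\mu}\,d\omega\le\int\frac{\vartheta^2a_\mu}{\rho^2+a_\mu}\,d\omega=:2\pi E^2. \tag{11}$$

For $\theta=\theta_0$, the two integrands add up to at least $1$ on the set in (iii). Thus $4\pi E^2\ge\Omega/A$.

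Define a real filter $\nu$ by $\hat\nu=\vartheta(\rho^2+a_\mu)^{-1/2}$, and let $H_\theta=\nu*G_\theta$. Then

$$\|H_\theta\|_{L^2}\le E,\qquad\int\|H_\theta\|_{L^2}^2\,d\mu=E^2,\qquad\int|\hat H_\theta|^2d\mu\le1. \tag{12}$$

By (i), the first four derivatives of $a_\mu$ are uniformly bounded. So $\hat\nu$ and its first four derivatives are $O(\rho^{-9})$. Together with (i), this gives

$$|\nu(t)|+|H_\theta(t)|\le R(1+|t|)^{-4},\qquad R=O(\Omega\rho^{-9})=O(\epsilon^{-1/5}). \tag{13}$$

Let $S=\epsilon^{-1/4}$, $T=1/(10\epsilon)$, and

$$\tilde g(x)=\int_{-S}^S\nu(u)\,g(\Phi_{2S-u}x)\,du .$$

With $\theta$ and $s$ as in (ii), we have, uniformly for $t\ge0$,

$$\tilde g(\Phi_tx)-H_\theta(t+2S-s)=O(RS^{-3}+Re^{-\beta S})=O(\epsilon^{11/20}). \tag{14}$$

Every pair $(\theta,s)$ occurs in (14), by taking $x=\Phi_{-s}\theta$.

Take any state-inclusive $\epsilon$-closed model of the $m$ copies. Apply (4) to the state of each copy separately. This gives a matrix $C$ such that the $i$th block of $C\psi$ equals $\tilde g(x^{(i)})$ up to $O(R\epsilon S)=O(\epsilon^{11/20})$. In $L^2[0,T]$, this error and the error in (14) are $O(\epsilon^{1/20})$ per copy, with constants independent of $m$.

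By (12), every output has norm at most $\sqrt m(E+o(1))$. By Lemma 1, every tuple $(H_{\theta_i}(\cdot-s_i))_{i\le m}$ is within

$$\sqrt m\,\big((e^{1/10}-1)E+o(1)\big)$$

of a prediction. Apply Lemma 8 to $H=H_\theta$, with $\theta$ drawn from $\mu$ and $\sigma=1$. By (12) and (13), $E_0^2\ge E^2-O(R^2/T)=E^2-o(1)$, so its hypothesis holds for small $\epsilon$. We conclude that

$$N+m\ge\frac{3m}{40\epsilon}\left(\frac{\log(1/\epsilon)}{200\pi A^2}-o(1)\right).\qquad∎$$

## VI. Examples

### A. The Van der Pol Oscillator

Consider

$$\dot x_1=x_2,\qquad\dot x_2=-x_1+\alpha_1(1-x_1^2)x_2,\qquad\alpha_1\ne0 .$$

It is classical that this system has a unique periodic orbit. The orbit is hyperbolic, and every nonconstant trajectory inside it connects it with the origin. Let $M$ be the closed region that it bounds, which satisfies Assumption 1(a). If $\alpha_1>0$, the orbit attracts all nonzero states. In that case we also allow any larger compact forward invariant set satisfying Assumption 1.

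**Theorem 11.** For $m$ uncoupled Van der Pol oscillators, $N(\epsilon)\asymp m\epsilon^{-1}\log(1/\epsilon)$ as $\epsilon\to0$, with constants independent of $m$.

*Proof.* By Theorems 6 and 10, it suffices to verify Assumption 2. Let $T_0=2\pi/\omega_0$ be the period. Let $\Theta$ consist of the origin and a small closed transversal around it. Hyperbolicity and compactness give (i). Inside the periodic orbit, (ii) holds with zero error. On or outside it, (ii) holds with $\theta$ at the origin.

For (iii), take $\theta_0$ on the transversal, and let $F$ be the first component of $\hat G_{\theta_0}$. Let $y(t)=\sum_jc_je^{ij\omega_0t}$ be the first coordinate of the periodic solution. The integral defining $F(j\omega_0)$ telescopes, and gives

$$|F(j\omega_0)|=T_0|c_j|. \tag{15}$$

We claim that $y$ is not entire. The differential equation integrates to

$$\alpha_1(y-y^3/3)=\dot y+y_1,$$

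where $y_1$ is a periodic primitive of $y$. Suppose $y$ is entire. Then $b(s)=\max_{|\operatorname{Im}t|\le s}|y(t)|$ is finite, and it is unbounded by Liouville's theorem. On that strip $y_1=O(b(s))$, because $y_1$ has the same mean on every horizontal line. Cauchy's estimate for $\dot y$ with radius $1/b(s)$ now gives, for large $s$,

$$b\big(s+1/b(s)\big)\ge c\,b(s)^2\ge2b(s).$$

Iterating makes $b$ infinite at a finite $s$, a contradiction.

Thus $y$ is holomorphic in a maximal strip $|\operatorname{Im}t|<s_0<\infty$. We use Smith's theorem [19]; see also [20]. It concerns solutions of $y''+p_1(y)y'+p_2(y)=0$, where $p_1,p_2$ are polynomials with $k=\deg p_1>\deg p_2$. At any singularity $t_*$ reached along a path of finite length, the solution has a convergent expansion $\sum_{l\ge-1}b_l(t-t_*)^{l/k}$ with $b_{-1}\ne0$.

Here $k=2$. The singularities on the line $\operatorname{Im}t=-s_0$ are therefore isolated. Let $t_1,\dots,t_L$ be their real parts modulo $T_0$, where $L\ge1$. Singularity analysis [21, Thm. VI.5] gives, as $j\to+\infty$,

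$$c_j=j^{-1/2}e^{-j\omega_0s_0}\Big(\sum_{l=1}^Ld_le^{-ij\omega_0t_l}+o(1)\Big),\qquad d_l\ne0 .$$

The Vandermonde matrix of the numbers $e^{-i\omega_0t_l}$ is invertible. So among any $L$ consecutive indices, at least one makes the sum exceed a fixed positive constant in modulus. By (15), $|F|\ge e^{-O(\Omega)}$ at no fewer than $c\Omega$ of the points $j\omega_0\in[0,\Omega-1]$.

By (i), $F$ is holomorphic and bounded on $|\operatorname{Im}\omega|\le\beta/2$. Cartan's minimum modulus theorem [22, Ch. I] states the following: if $F_1$ is holomorphic on $|z|\le2eR$ and $|F_1(0)|=1$, then $\log|F_1|\ge-c'\log\max|F_1|$ on at least half of $[-R,R]$, with $c'$ absolute. Apply it to $F(j\omega_0+z)/F(j\omega_0)$ at each of the points above, with a small fixed $R$. This proves (iii). ∎

### B. The Bistable Toggle Switch

The model of Gardner, Cantor and Collins [23] is

$$\dot x_1=\frac{\alpha_1}{1+x_2^{n_1}}-dx_1,\qquad\dot x_2=\frac{\alpha_2}{1+x_1^{n_2}}-dx_2 .$$

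Let $\alpha_1,\alpha_2,d>0$, and let $n_1\ge2$ and $n_2\ge1$ be integers. Take $M=[0,b]^2$ with $b\ge\max(\alpha_1,\alpha_2)/d$. The side $x_1=0$ gives Assumption 1(b).

The divergence is $-2d$, which excludes periodic orbits and loops of connecting orbits. We call the switch *monostable* if its only equilibrium in $M$ is a hyperbolic sink. We call it *bistable* if its equilibria in $M$ are two sinks and one saddle, all hyperbolic. In both cases every trajectory converges to an equilibrium, by the Poincaré–Bendixson theorem.

**Theorem 12.** A monostable switch has $N(\epsilon)=O(\log^2(1/\epsilon))$. For $m$ uncoupled bistable switches, $N(\epsilon)\asymp m\epsilon^{-1}\log(1/\epsilon)$ as $\epsilon\to0$, with constants independent of $m$.

*Proof.* The first statement follows from Theorem 7. For the second, we again verify Assumption 2. Rescale time so that the unstable eigenvalue of the saddle is $1$, and take $T_0=1$. Both unstable branches of the saddle end in sinks. Let $\Theta$ consist of the equilibria and one point on each branch. Then (i) holds.

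*Property (ii).* Near the saddle the flow is $C^1$ conjugate to its linearization [24]. In linearizing coordinates, choose a box whose exit sides lie in the basins of the sinks. By compactness, every trajectory enters this box or a small neighborhood of a sink within a bounded time.

If it enters the sink neighborhood, or lies on the stable manifold of the saddle, take $\theta$ to be an equilibrium. Otherwise compare it with the trajectory on the unstable axis that has the same unstable coordinate. The two approach each other exponentially while in the box, and they leave it at the same time. They continue to approach exponentially afterwards, because $D\Phi_t$ decays exponentially on compact subsets of the basins.

*Property (iii).* The analytic unstable manifold has a holomorphic parametrization $p(w)=\sum_{j\ge0}p_jw^j$ with $\Phi_t\theta_0=p(e^t)$ for $t\le1$. Choosing $\theta_0$ near the saddle, we may assume that $p$ is holomorphic on $|w|\le2e$. Put $D=n_1+1$. We claim that there is $A_1$ such that, for all large $k$,

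$$|p_j|\ge e^{-A_1k}\quad\text{for some }j\in(k,Dk]. \tag{16}$$

Write $p=(y,v)$ and $u=wy'+dy$. The first differential equation becomes

$$u\,(1+v^{n_1})=\alpha_1 .$$

Also $v'(0)\ne0$, since $p_1$ is an eigenvector at the saddle and $\partial f_2/\partial x_1\ne0$ there. Fix two distinct $n_1$th roots of $-1$. By Landau's theorem [25], there is $R>1$ such that every function holomorphic on $|w|<R$, with value $v(0)$ and derivative $v'(0)$ at $0$, takes one of these two values. Set $A_1=1+D\log R$.

Suppose (16) fails. Let $u_k,v_k$ denote the Taylor truncations at degree $k$, and let

$$Q_k=u_k(1+v_k^{n_1})-\alpha_1 .$$

The polynomial $Q_k$ has degree at most $Dk$, whereas $Q_{Dk}$ has no terms of degree at most $Dk$. So the sum of the absolute values of the coefficients of $Q_k$ is at most that of $Q_k-Q_{Dk}$, which is $O(k^2e^{-A_1k})$. Hence $Q_k=O(k^2e^{-k})$ on $|w|<R$. For large $k$, the factor $1+v_k^{n_1}$ cannot vanish there. This contradicts the choice of $R$ and proves (16).

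Now let $G=G_{\theta_0}$. For $t\le0$ we have $G(t)=\sum_{j\ge1}(e^j-1)p_je^{jt}$. Define

$$F(z)=\sin(\pi z)\left(\sum_{j\ge1}\frac{(e^j-1)p_j}{j-z}+\int_0^\infty G(t)e^{-zt}dt\right).$$

This function is holomorphic near the half-plane $\operatorname{Re}z\ge0$, and satisfies $|F(z)|\le A_2e^{\pi|z|}$ there. Moreover $|F(j)|\ge|p_j|$ for $j\ge1$, and $F(i\omega)=\sin(\pi i\omega)\hat G(\omega)$.

Given a large $\Omega$, take $k=\lfloor\Omega/D\rfloor$ and $j$ as in (16), so that $\Omega/D<j\le\Omega$. On the half-disc $\{\operatorname{Re}z\ge0,\ |z|\le2j\}$, the function

$$U=\log A_2+2\pi j-\log|F|$$

is nonnegative and superharmonic, and $U(j)=O(j)$. By scaling, harmonic measure from the point $j$ has density at least $c/j$ on the segment $i[-j,j]$. The mean of $U$ on that segment is therefore $O(j)$, and $U=O(j)$ on at least half of it. Thus $|\hat G|\ge e^{-O(\Omega)}$ on a subset of $[-\Omega,\Omega]$ of measure at least $\Omega/D$. ∎

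## VII. Conclusions

State-inclusive dictionaries can be approximately closed in a sense that is independent of the basis and that guarantees prediction. For analytic systems the cost is at most of order $n\epsilon^{-1}\log(1/\epsilon)$. Uncoupled Van der Pol oscillators and toggle switches show that neither the dependence on $n$ nor the dependence on $\epsilon$ can be improved. Although a Hurwitz matrix $K$ is compatible with bistability, the size of the smallest model separates the bistable switch from the monostable one exponentially.

These bounds count the lifted coordinates. We have not bounded the number of logistic units needed to evaluate them, and some fine structure is unavoidable. For the bistable switch, (4) with $t=c/\epsilon$ gives a bounded observable that separates the saddle, by a fixed amount, from a point exponentially close to it in $1/\epsilon$. The cost of evaluating optimal dictionaries, and of learning them from data, remains open.
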